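# A SHORT PROOF OF THE BARRIER THEOREM FOR COERCIVE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bianchi, Konnov and Pini on the solvability and subsequential weak convergence of the barrier method for non-monotone equilibrium problems in reflexive Banach spaces. We work under their coercivity condition, with a convex coercivity function whose level sets in the feasible set are bounded. Each penalized problem is solved by one application of Brouwer's theorem, with no approximating sequence, and their two regularized variants become special cases. The original proof also uses boundedness of the level sets. An example shows that in infinite dimensions it cannot be replaced by boundedness of just one nonempty level set.

*2020 Mathematics Subject Classification.* 90C33, 47J20, 90C51.

*Key words and phrases.* Equilibrium problem, barrier function, coercivity, Ky Fan inequality, weak convergence.

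## 1. Introduction

Given a closed convex subset $D$ of a real reflexive Banach space $E$ and a function $\phi:D\times D\to\mathbb R$ vanishing on the diagonal, the equilibrium problem (EP) asks for a point $x^*\in D$ with

$$\phi(x^*,y)\ge 0\quad\forall y\in D. \tag{1.1}$$

Minimization problems, variational inequalities and Nash games can all be written in this form; see [3]. For compact $D$, the basic existence result is Ky Fan's inequality [6]. For unbounded $D$, Konnov and Dyabilkin [8] and Konnov [7] dispensed with monotonicity by means of coercivity conditions expressed through a convex function $\mu$, and applied them to regularization and exterior penalty methods.

Bianchi, Konnov and Pini [2] carried this approach over to barrier methods. Their main result, [2, Theorem 3.3], says that under such a condition the penalized problems are solvable, and that their solutions cluster weakly at solutions of (1.1). The difficulty is that the barrier $B$ is finite only on a set that need not be closed. Their proof, the only earlier one known to us, applies the existence theorem for unbounded sets from [7] on each set $\{B\le M\}$. It then extracts a weak limit as $M\to\infty$, bounds $B$ along the sequence to keep that limit off the boundary, and passes to the limit in the inequality.

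The purpose of this note is to remove all four steps. We give $B$ the value $+\infty$ on the boundary and solve the penalized problem on a single level set of $\mu$, boundary points included. One test point shows that the solution is not on the boundary. Coercivity shows that the constraint on $\mu$ is inactive, and convexity allows us to drop it. The proof consists of Proposition 2.1 and Theorem 3.1, and it quotes only Brouwer's theorem and textbook facts on convexity and weak compactness. The two regularized theorems of [2] follow by substitution in Section 4.

The tools are classical, and our contribution lies in their arrangement. Proposition 2.1 is a form of Mosco's extension [9] of Ky Fan's inequality (see also [1, Theorem 1.1]), and we prove it by Browder's partition of unity argument [4]. Truncation by level sets of $\mu$ comes from [7, 8]. Dropping an inactive constraint is a standard device; see [3] and [5, Proposition 5.2]. The final limit in the barrier parameter is taken as in [2].

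One hypothesis needs comment. We assume that all level sets of $\mu$ in $D$ are bounded. In [2, Section 2] this property is stated as a consequence of *weak coercivity*, meaning that some nonempty level set is bounded, and it is then used in the proofs. Section 5 shows that the implication holds outside one degenerate infinite-dimensional case, and that in this case the theorem itself can fail. Thus we prove the theorem in full under the hypothesis that its original proof uses.

## 2. Preliminaries

As in [2], weak semicontinuity is understood sequentially. A weak limit point of a sequence is the weak limit of a subsequence. We use the following standard facts.

(a) Closed convex sets are weakly closed. Hence a convex lower semicontinuous function from such a set to $\mathbb R\cup\{+\infty\}$ is weakly lower semicontinuous.

(b) Bounded sequences in $E$ have weak limit points, and bounded, weakly sequentially closed subsets of $E$ are weakly compact (reflexivity and the Eberlein–Šmulian theorem).

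(c) A continuous map of the convex hull of finitely many points into itself has a fixed point (Brouwer's theorem).

(d) If $W$ is convex, $y\in W$ and $a\in\operatorname{int}W$, then $(1-t)y+ta\in\operatorname{int}W$ for $0<t\le1$.

Our assumptions on the bifunction are as follows.

**(A1)** *The set $D\subseteq E$ is nonempty, closed and convex. For all $x,y\in D$, we have $\phi(x,x)=0$, the function $\phi(x,\cdot)$ is convex, and the function $\phi(\cdot,y)$ is weakly upper semicontinuous.*

The usual proof of Ky Fan's inequality gives the next statement at no extra cost.

**Proposition 2.1.** *Assume* **(A1)**. *Let $K\subseteq D$ be nonempty, closed, convex and bounded, and let $f:K\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous. Then some $x\in K$ satisfies*

$$f(x)\le\phi(x,y)+f(y)\quad\forall y\in K.$$

*Proof.* For $y\in K$, let $F(y)=\{x\in K: f(x)\le\phi(x,y)+f(y)\}$. This set contains $y$. It is weakly sequentially closed by (a) and **(A1)**, and therefore weakly compact by (b).

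Suppose that the sets $F(y)$ have no common point. Then finitely many of them, $F(y_1),\dots,F(y_n)$, have none. Since these sets are closed, the continuous functions $d_i(x)=\operatorname{dist}(x,F(y_i))$ have a positive sum. By (c), the map

$$x\mapsto\frac{\sum_i d_i(x)\,y_i}{\sum_i d_i(x)}$$

has a fixed point $x\in\operatorname{conv}\{y_1,\dots,y_n\}$. This $x$ is a convex combination of those $y_i$ for which $x\notin F(y_i)$. All of them lie in the convex set $\{y\in K:\phi(x,y)+f(y)<f(x)\}$, so $x$ lies in it too. This gives $f(x)<f(x)$, which is impossible. □

## 3. The barrier method

We now specify the feasible set and the coercivity function.

**(A2)**

- *$D=V\cap W$, where $V,W\subseteq E$ are closed and convex and $D^0:=V\cap\operatorname{int}W\neq\emptyset$.*
- *The function $\mu:D\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous and finite on $D^0$, and each set $L_s:=\{x\in D:\mu(x)\le s\}$, $s\in\mathbb R$, is bounded.*

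In [2], $\mu$ is real-valued on all of $E$. Allowing the value $+\infty$ outside $D^0$ will be useful in Section 4.

A *barrier* for $W$ is a convex lower semicontinuous function $B:\operatorname{int}W\to[0,+\infty)$ that tends to $+\infty$ at every point of $\partial W$. We always extend it by

$$B=+\infty\quad\text{on }\partial W.$$

The extension is convex on $W$, and the blow-up condition makes it lower semicontinuous at boundary points as well. A point $x\in D$ belongs to $D^0$ exactly when $B(x)<+\infty$.

For $\tau>0$, the penalized problem $\mathrm{EP}_\tau$ asks for $x\in D^0$ with

$$\phi_\tau(x,y):=\phi(x,y)+\tau\bigl(B(y)-B(x)\bigr)\ge0\quad\forall y\in D^0. \tag{3.1}$$

For the coercivity conditions we keep the labels of [2].

**(C2)** *For some $r\in\mathbb R$, each $x\in D^0$ with $\mu(x)>r$ admits a point $z\in D^0$ such that*

$$\phi(x,z)\le0,\qquad B(z)\le B(x),\qquad \mu(z)\le\mu(x), \tag{3.2}$$

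*with at least one of the first two inequalities strict.*

**Theorem 3.1** (cf. [2, Theorem 3.3]). *Assume* **(A1)**, **(A2)** *and* **(C2)**, *where $B$ is a barrier for $W$. Then:*

(i) *EP (1.1) is solvable.*

(ii) *For every $\tau>0$, the solution set of $\mathrm{EP}_\tau$ is a nonempty subset of $D^0\cap L_r$.*

(iii) *If $\tau_k\downarrow0$ and $x_k$ solves $\mathrm{EP}_{\tau_k}$, then $\{x_k\}$ has weak limit points, and each of them lies in $L_r$ and solves EP (1.1).*

*Proof.* Fix $a\in D^0$ and $s>\max\{r,\mu(a)\}$.

(ii) Let $\tau>0$. By **(C2)**,

$$x\in D^0,\ \mu(x)>r\quad\Longrightarrow\quad\exists z\in D^0:\ \ \mu(z)\le\mu(x),\ \ \phi_\tau(x,z)<0. \tag{3.3}$$

In particular, every solution of $\mathrm{EP}_\tau$ lies in $L_r$.

Proposition 2.1, with $K=L_s$ and $f=\tau B$, yields $x\in L_s$ such that

$$\tau B(x)\le\phi(x,y)+\tau B(y)\quad\forall y\in L_s. \tag{3.4}$$

Taking $y=a$ gives $B(x)<+\infty$, so $x\in D^0$. Moreover $\mu(x)\le r<s$, since otherwise the point $z$ of (3.3) would lie in $L_s$ and violate (3.4). Now let $y\in D^0$. By convexity of $\mu$, the point $(1-t)x+ty$ lies in $D^0\cap L_s$ for small $t>0$, whence

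$$0\le\phi_\tau\bigl(x,(1-t)x+ty\bigr)\le t\,\phi_\tau(x,y).$$

Thus $x$ solves $\mathrm{EP}_\tau$.

(iii) By (ii), the sequence lies in the bounded closed convex set $L_r$. It therefore has weak limit points, and all of them lie in $L_r$. Let $x^*$ be one. For $y\in D^0$, (3.1) and $B\ge0$ give $\phi(x_k,y)\ge-\tau_kB(y)$, so $\phi(x^*,y)\ge0$ by weak upper semicontinuity. For $y\in D$ and $0<t\le1$, the point $(1-t)y+ta$ lies in $D^0$ by (d), and so

$$0\le\phi\bigl(x^*,(1-t)y+ta\bigr)\le(1-t)\phi(x^*,y)+t\,\phi(x^*,a).$$

Letting $t\downarrow0$ gives $\phi(x^*,y)\ge0$.

(i) Apply (ii) and (iii) with $\tau_k=1/k$. □

**Remark 3.2.** An ingredient of the strength of Brouwer's theorem is unavoidable. Let $T$ be a continuous self-map of a nonempty compact convex set $V\subseteq\mathbb R^n$. Take $W=\mathbb R^n$, $B=\mu=0$, $r=0$ and $\phi(x,y)=\langle x-Tx,y-x\rangle$. Part (i) gives a solution $x^*$, and the choice $y=Tx^*$ in (1.1) shows that $Tx^*=x^*$.

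## 4. The regularized barrier method

In this section, as in [2, Section 4], $\mu$ is the restriction to $D$ of a convex lower semicontinuous function $E\to[0,+\infty)$, also denoted by $\mu$. If $B$ is a barrier for $W$, then so is $\widetilde B=B+\mu$. Let $\widetilde{\mathrm{EP}}_\tau$ be problem (3.1) with $\widetilde B$ in place of $B$. The first condition for this problem uses the level sets of $\widetilde B$.

**(C3)** *For some $r\in\mathbb R$, each $x\in D^0$ with $\widetilde B(x)>r$ admits a point $z\in D^0$ such that $\phi(x,z)\le0$ and $\widetilde B(z)\le\widetilde B(x)$, with at least one inequality strict.*

**Corollary 4.1** (cf. [2, Theorem 4.1]). *Assume* **(A1)**, **(A2)** *and* **(C3)**, *with $B$ and $\mu\ge0$ as above. Then conclusions* (i)–(iii) *of Theorem 3.1 hold for $\widetilde{\mathrm{EP}}_\tau$, with $\{x\in D:\widetilde B(x)\le r\}$ in place of $L_r$.*

*Proof.* Apply Theorem 3.1 with $\widetilde B$ as both the barrier and the coercivity function. Its level sets in $D$ are bounded because $\widetilde B\ge\mu$, and **(C2)** for this pair is exactly **(C3)**. □

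The second condition relaxes the strictness requirement in **(C2)**.

**(C4)** *For some $r\in\mathbb R$, each $x\in D^0$ with $\mu(x)>r$ admits a point $z\in D^0$ satisfying (3.2), with at least one of the three inequalities strict.*

**Corollary 4.2** (cf. [2, Theorem 4.2]). *Assume* **(A1)**, **(A2)** *and* **(C4)**, *with $B$ and $\mu\ge0$ as above. Then conclusions* (i)–(iii) *of Theorem 3.1 hold for $\widetilde{\mathrm{EP}}_\tau$.*

*Proof.* Adding the last two inequalities of (3.2) shows that **(C2)** holds for the barrier $\widetilde B$ and the function $\mu$. Apply Theorem 3.1 to this pair. □

## 5. Comparison with weak coercivity

Nothing in this section is needed for the proofs above. It relates the boundedness requirement in **(A2)** to the weak coercivity of [2]. The following fact is standard; for its finite-dimensional part see [10, Section 8].

**Proposition 5.1.** *Let $D$ be closed and convex, let $\mu:D\to\mathbb R$ be convex and lower semicontinuous, and let $L_\gamma$ be nonempty and bounded. If $\gamma>\inf_D\mu$ or $\dim E<\infty$, then every $L_s$ is bounded.*

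*Proof.* Only $s>\gamma$ needs attention. If $\mu(b)<\gamma$ for some $b\in D$, put $t=(\gamma-\mu(b))/(s-\mu(b))\in(0,1)$. Convexity gives $(1-t)b+tL_s\subseteq L_\gamma$, so $L_s$ is bounded.

If $\dim E<\infty$ and the closed convex set $L_s$ is unbounded, then it contains a ray starting at any prescribed point $b\in L_\gamma$. A convex function that is bounded above on a ray is nonincreasing along it. Hence the ray lies in $L_\gamma$, a contradiction. □

Weak coercivity therefore gives the boundedness in **(A2)** unless $E$ is infinite-dimensional and the only nonempty bounded level set is the set of minimizers of $\mu$ on $D$. In that case even existence can fail.

**Example 5.2.** Let $E=V=W=\ell^2$, with unit vectors $e_n$, and let $B=0$. Put

$$\mu(x)=\sum_{n\ge1}\frac{x_n^2}{n^4},\qquad c(x)=\sum_{n\ge1}\frac{x_n}{n},\qquad\phi(x,y)=c(y)-c(x).$$

Since $c$ is a continuous linear functional, **(A1)** holds. The function $\mu$ is continuous, convex and nonnegative, and it is weakly coercive because $L_0=\{0\}$. Given $x\ne0$, the point $z=-n^2\sqrt{\mu(x)}\,e_n$ satisfies, for large $n$,

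$$\mu(z)=\mu(x),\qquad\phi(x,z)=-n\sqrt{\mu(x)}-c(x)<0.$$

So **(C2)**, **(C3)** and **(C4)** all hold with $r=0$. But $c$ has no minimizer, and EP (1.1) has no solution.

The emptiness of $\partial W$ plays no role here. One may instead take $E=\mathbb R\times\ell^2$, $V=\{1\}\times\ell^2$, $W=[0,\infty)\times\ell^2$ and $B(t,x)=1/t$, with $\mu$ and $\phi$ independent of the first coordinate and with $r=1$ in **(C3)**.

Theorems 3.3, 4.1 and 4.2 of [2] should therefore be read with the boundedness of level sets stated in Section 2 of that paper as part of their hypotheses. So read, they are contained in Theorem 3.1 and Corollaries 4.1 and 4.2.
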